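# At equal uncertainty, volatility suppresses exploration: the optimal bonus of a restless Gaussian arm

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose options drift must decide how much reward to give up in order to keep track of them. A recent analysis concluded that drift (volatility) raises this amount and observation noise (stochasticity) lowers it. That analysis uses the Gittins retirement problem, in which an abandoned arm is lost for good. We solve the restless problem, in which the arm keeps drifting and the agent may return, for a Brownian arm set against a known alternative. The conclusion about volatility reverses. At every posterior variance and every discount rate, the optimal exploration bonus is strictly decreasing in both volatility and stochasticity. When the posterior variance is instead allowed to reach equilibrium, the bonus is strictly increasing in both. We also give a closed form for the bonus that is correct up to absolute constants for all parameters, and we show that exactly optimal discrete-time policies exhibit the reversal when trials are frequent.

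## 1 Introduction

A changing world is usually taken to be a reason to explore. Tasks in which rewards follow noisy Gaussian random walks are a standard way to study this idea [1], and interpreting them requires knowing what an optimal agent would do. Piray [2] gave a clear answer: with the posterior variance held fixed, the exploration bonus rises with volatility and falls with stochasticity.

That result concerns an agent who can leave an arm only once. The defining feature of a restless task is that a neglected arm goes on changing and can be tried again. We show that this feature changes the sign of the answer.

The reason is that volatility creates opportunities whether or not the arm is pulled today. An agent who cannot return must keep pulling to preserve those opportunities, so the retirement problem counts them as a benefit of exploration. An agent who can return keeps them anyway. All that today's pull adds is information, and volatility makes information expire sooner.

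Our contributions are: (i) we prove that the optimal restless bonus is strictly decreasing in volatility and in stochasticity, with no restriction on the parameters; (ii) as the first step, we identify the optimal policy, in which volatility $v$ adds exactly $2v/P$ to the discount rate at posterior variance $P$; (iii) we give a closed-form index with a uniform guarantee; (iv) we transfer the reversal to the discrete-time model of [2]. The exact results concern one restless arm in continuous time, which is the problem that defines the Whittle index.

## 2 Related work

**Gaussian indices.** For an arm with a fixed mean, Bather [3] expressed the Gittins index [4] through a Brownian stopping problem and showed that the bonus divided by $\sqrt P$ is nondecreasing. Chang and Lai [5] found its asymptotics, Brezzi and Lai [6] fitted a closed form, and Yao [7] proved monotonicity in the observation noise by adding noise to the observations. Piray [2] carried this theory to drifting means in the retirement problem, and computed the restless index numerically. Yao's argument does not settle even the effect of stochasticity in the restless problem, because noise lowers the value of waiting as well as the value of pulling.

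**Restless bandits.** Whittle [8] defined the index of a restless arm. For Kalman filters it is understood when costs depend only on the posterior variance, which makes the problem deterministic [9, 10]. Here rewards depend on the random posterior mean. Slivkins and Upfal [11] bound regret for Brownian arms. Fryer and Harms [12] solve a restless class in which it never pays to return to an abandoned arm.

**Information that expires.** The idea that change devalues information is not new. Keller and Rady [13] study experimentation under a switching demand curve. Liu, Kuang and Van Roy [14] design predictive sampling around "information durability," and ask for a rigorous account of that notion. The CAUSE index of [2] contains a heuristic factor by which volatility shortens the planning horizon. We identify the exact rate of expiry and prove that it always outweighs the opposing effect of volatility. Liu [15] asks a complementary question, comparing different divisions of one reward process into drift and noise.

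**Methods.** The proofs use the envelope theorem [16], a probabilistic form of Sturm's crossing principle [17], a regularity argument from American options [18], and a martingale of Shepp [19].

## 3 Problem setting

The arm's latent mean is a Brownian motion with variance $v>0$ per unit time (*volatility*). While pulled, the arm pays its latent mean plus independent white noise of intensity $s>0$ (*stochasticity*). Otherwise it is unobserved, and the agent earns a known rate $\lambda$. The posterior $\mathcal N(m_t,P_t)$ obeys the Kalman–Bucy equations

$$dm_t=P_t\sqrt{a_t/s}\;dW_t,\qquad dP_t=\bigl(v-a_tP_t^2/s\bigr)\,dt,\tag{1}$$

where $a_t\in[0,1]$ is the share of time spent on the arm. We take (1) as the definition of the control problem. A policy is any process $a$ that is progressively measurable in a filtration for which $W$ is a Brownian motion. Starting from $(m,P)$ with $P>0$, and with discount rate $\rho>0$, the agent maximizes

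$$J(a)=\mathbb E\int_0^\infty e^{-\rho t}\bigl[a_tm_t+(1-a_t)\lambda\bigr]dt.$$

Switching is free in both directions. Under continual pulling, $P_t$ converges to the equilibrium variance $\sqrt{vs}$.

## 4 Volatility, stochasticity, and the restless bonus

### 4.1 Exploration bonus when the agent can return

By (1), the precision $1/P_t$ changes at rate $a_t/s-v/P_t^2$. A small gain in precision therefore decays at rate $2v/P_t$ under either action. This suggests adding $2v/P_t$ to the discount rate.

Write $x^\pm=\max(\pm x,0)$. Let $(m_t,P_t)$ follow (1) with $a\equiv1$, and define

$$\Phi(m,P)=\sup_\tau\,\mathbb E\Bigl[e^{-\int_0^\tau(\rho+2v/P_t)\,dt}\,m_\tau^-\Bigr],\qquad B(P)=\min\{b>0:\Phi(-b,P)=b\}.\tag{2}$$

The supremum is over stopping times, with payoff zero when $\tau=\infty$. Deleting the term $2v/P_t$ gives the retirement bonus $B^{\rm ret}$.

**Theorem 1 (Optimal policy).** *There is a continuous function $D(m,P)$, with the same sign as $m+B(P)-\lambda$, such that every policy satisfies*

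$$\sup_{a'}J(a')-J(a)=\mathbb E\int_0^\infty e^{-\rho t}\,(D^+-a_tD)(m_t,P_t)\,dt.\tag{3}$$

Thus a policy is optimal exactly when, at almost all times, it pulls if $m_t+B(P_t)>\lambda$ and rests if $m_t+B(P_t)<\lambda$. The **exploration bonus** $B$ is the largest shortfall in expected reward that an optimal agent accepts in order to observe the arm, and $m+B$ is the Whittle index. The proof is in Appendix A.5.

### 4.2 Exploration should decrease with both volatility and stochasticity

**Theorem 2 (Monotonicity).** *For all $P,v,s,\rho>0$, the bonus $B$ is strictly decreasing in $v$ and strictly decreasing in $s$. The ratio $B/\sqrt P$ is strictly increasing in $P$.*

Volatility enters (2) twice. It raises the future variance, which makes the posterior mean move faster and favors pulling. This is the only effect present in $B^{\rm ret}$. It also raises the discount rate, which favors resting.

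Neither effect dominates at all horizons, so the proof (Appendices A.2–A.4) has two parts. We first show that raising $v$ lowers $\Phi$ at some value of $m$. We then show, by a crossing argument, that the comparison extends to every smaller $m$, and hence to the threshold.

### 4.3 At equilibrium uncertainty, exploration should increase with both

At $P=\sqrt{vs}$ the discount rate in (2) is constant, and the stopping problem has an elementary solution (Appendix A.1).

**Corollary 3.** *At the equilibrium variance,*

$$B(\sqrt{vs})=\Bigl(\frac{2\rho}{v}+\frac{4}{\sqrt{vs}}\Bigr)^{-1/2},\qquad \frac{B^{\rm ret}}{B}=\Bigl(1+\frac2\rho\sqrt{\frac vs}\Bigr)^{1/2}.$$

The first expression is strictly increasing in $v$ and in $s$. Each source therefore raises the bonus through the uncertainty it produces, and lowers it once that uncertainty is accounted for. The second expression shows that retirement can overstate the bonus by an arbitrarily large factor.

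## 5 A closed-form index

Divide the learning rate by the total discount rate, and set

$$R=\frac{P/s}{\rho+2v/P},\qquad \widehat B=\sqrt{2P\log(1+R/4)}.$$

**Theorem 4 (Closed form).** *There are absolute constants $0<c<C$ such that $c\widehat B\le B\le C\widehat B$ for all $P,v,s,\rho>0$. Moreover, $B/\widehat B\to1$ as $R\to\infty$, uniformly in the parameters.*

The proof is in Appendix B. At equilibrium, $B^2=PR/2$ and $R<1/2$, so $\widehat B$ is within 3% of $B$ there. For a patient agent, $R\approx P^2/(2vs)$, and the two sources enter only through their product.

## 6 The reversal in discrete time

Consider the model of [2], in which a Gaussian random walk is observed with noise on the trials when it is pulled. Give one arm prior $\mathcal N(m,P)$, innovation variance $v\delta$ and observation variance $s/\delta$, and let the discount factor be $\gamma=e^{-\rho\delta}$.

The competitor may be a safe arm paying $\lambda$. It may also be any fixed number of independent restless Gaussian arms with largest prior mean $\lambda$, prior variances $o(1)$ and innovation variances $o(\delta)$. Let $(m_n,P_n)$ be the first arm's posterior after $n$ trials, and let $a_n$ indicate that it is pulled next.

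**Proposition 5.** *For every $\varepsilon>0$ and any choice of optimal policies, as $\delta\to0$,*

$$(1-\gamma)\sum_{n\ge0}\gamma^n\Pr\Bigl(|m_n+B(P_n)-\lambda|\ge\varepsilon,\ \ a_n\ne\mathbf 1\{m_n+B(P_n)>\lambda\}\Bigr)\to0.$$

The proof is in Appendix C. Now take $v_1<v_2$, and choose $\lambda-m$ strictly between the two bonuses, as Theorem 2 allows. From the same belief, the optimal agent explores on almost all of the first $t/\delta$ trials under $v_1$, and on almost none under $v_2$. Here the limits are $\delta\to0$ and then $t\to0$.

## 7 Discussion

Volatility and stochasticity have opposite effects on the equilibrium learning rate $\sqrt{v/s}$, but they move the optimal restless bonus in the same direction. Part of this symmetry holds for any number of arms. Rescaling time in (1) shows that multiplying every volatility by $c$ is equivalent to multiplying every stochasticity by $c$ and dividing $\rho$ by $c$.

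The result suggests an experiment. If beliefs are matched across conditions, announcing higher future volatility should increase exploration when leaving is final and decrease it when returning is allowed. It also bears on the lesion analysis of [2]: at fixed posterior variance and fixed estimated stochasticity, an otherwise optimal agent who overestimates volatility uses a smaller bonus.

We have not solved the general multi-armed problem or determined how often exploratory choices occur over a whole task. Nor do we claim monotonicity for coarse trials, where volatility also enlarges the predictive variance of the very next observation.

## Appendix A. Proofs of monotonicity and optimality

By translation we take $\lambda=0$. Sections A.1–A.4 concern only the stopping problem (2) and do not use Theorem 1.

### A.1 Preliminaries

Put $\kappa=vs$ and $\eta=\rho s$. On the clock $u=\int_0^tP_r^2/s\,dr$, the posterior mean is a standard Brownian motion $X$ started at $m$. The variance $p$, discount rate $h$ and discount factor $S$ become

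$$p'=\frac{\kappa}{p^2}-1,\quad p(0)=P,\qquad h=\frac{\eta}{p^2}+\frac{2\kappa}{p^3},\qquad S(u)=e^{-\int_0^uh}.\tag{4}$$

The variance moves monotonically from $P$ toward $\sqrt\kappa$, so $h$ stays between two positive constants. Define

$$F(u,x)=\sup_{\tau\ge u}\mathbb E\bigl[S(\tau)X_\tau^-\mid X_u=x\bigr]=S(u)\,\Phi(x,p(u)),\qquad b(u)=B(p(u)).$$

The function $\Phi$ is positive, convex, nonincreasing and 1-Lipschitz in $m$. When $h$ is constant, the threshold is $b=(2h)^{-1/2}$ and the value is $be^{-1-m/b}$ for $m\ge-b$. This gives Corollary 3, using $h=\eta/\kappa$ for $B^{\rm ret}$.

In general, comparison with constant rates shows that the stopping set $\{m:\Phi=m^-\}$ is $(-\infty,-B]$, where

$$0<B\le\max(P,\sqrt\kappa)/\sqrt{2\eta}.\tag{5}$$

The same comparison shows that $\Phi$, and by convexity its slope, decay exponentially as $m\to\infty$, locally uniformly in the parameters. Brownian scaling gives

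$$B(P;\kappa,\eta)=\sqrt P\;B(1;\kappa/P^2,\eta/P).\tag{6}$$

We use standard optimal stopping theory [20, §§2, 7] in the following form. Suppose the gain is continuous, tends to zero along paths and has an integrable supremum, and the value $F$ is continuous. Then the first time $\tau$ at which value equals gain is optimal. The process $F(u,X_u)$ is a supermartingale, and a martingale up to $\tau$. In the continuation region, $F$ is a smooth solution of $F_u+\frac12F_{xx}=0$.

**Lemma 6 (Regularity).** *The bonus is continuous and nondecreasing in $P$. On each set $\{P\ge P_0\}$ with $P_0>0$, the function $\Phi$ is Lipschitz, and $\Phi_m$ is uniformly Lipschitz in $m$. For $m>-B(P)$ and $P\neq\sqrt\kappa$, the function $\Phi$ is smooth and*

$$\tfrac12\Phi_{mm}-\Phi_P=(\rho-v\,\partial_P)\bigl(s\Phi/P^2\bigr).\tag{7}$$

*Proof.* For $c\ge1$ we claim that

$$\Phi(m,P)\le\Phi(m,cP)\le c^{3/2}\,\Phi(c^{-3/2}m,P).\tag{8}$$

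Let $p_c,h_c$ correspond to the initial variance $cP$. Then $p_c\ge p$ and $h_c\le h$, which gives the first inequality. The function $\tilde p(u)=p_c(c^3u)/c$ solves $\tilde p'=\kappa/\tilde p^2-c^2$, so $\tilde p\le p$. Hence

$$c^3h_c(c^3u)=c\eta/\tilde p^2+2\kappa/\tilde p^3\ge h(u),$$

and Brownian scaling gives the second inequality.

It follows that $B(P)\le B(cP)\le c^{3/2}B(P)$. By convexity, the right side of (8) is at most $\Phi(m,P)+(c^{3/2}-1)\Phi(0,P)$, and $\Phi(0,P)\le B$. So $\Phi$ is locally Lipschitz in $P$, with $0\le\Phi_P\le 3B/(2P)$. By (5), this is bounded on $\{P\ge P_0\}$.

The heat equation for $F$ now gives (7). The supermartingale property and convexity give $0\le F_{xx}\le-2F_u$ as distributions. Since $F_u$ is locally bounded, $\Phi_m$ is locally Lipschitz in $m$, including across the threshold. Finally, $\Phi_{mm}$ vanishes inside the stopping region. In the continuation region it is bounded on $\{P\ge P_0\}$, by (5), (7) and $\Phi\le B$. ∎

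From now on, $\tau$ is the first time that $X_u\le-b(u)$. For a start $(u,x)$ in the continuation region,

$$F_x=-\mathbb E\,S(\tau),\qquad F-xF_x=2\,\mathbb E\bigl[(\tau-u)\,h(\tau)S(\tau)X_\tau^-\bigr].\tag{9}$$

To see this, translate or dilate the optimally stopped path. This gives

$$F(u,x+\epsilon)\ge F(u,x)-\epsilon\,\mathbb E S(\tau),\qquad F(u,cx)\ge c\,\mathbb E\bigl[S(u+c^2(\tau-u))X_\tau^-\bigr].$$

Equality holds at $\epsilon=0$ and at $c=1$, so the derivatives agree there.

### A.2 Volatility lowers the value of some belief

**Lemma 7.** *Fix $P$ and $\eta$. Let $\kappa_1<\kappa_2$ be both at least $P^2$ or both at most $P^2$. Then $\Phi(m_1,P;\kappa_2)<\Phi(m_1,P;\kappa_1)$ for some $m_1$.*

**Intuition.** We split the effect of $\kappa$ into extra discounting and a faster clock. The second identity in (9) prices the faster clock. For a suitable distribution of starting points, the extra discounting costs more.

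*Proof.* **Step 1: the change in the discount.** Define $z$ and $A$ by $z(0)=A(0)=0$ and

$$z'=\frac gp,\qquad g=\frac{\kappa}{p^2}(1-z)-z,\qquad A'=2z.$$

Then $0<z<1$ for $u>0$. Both $\kappa\partial_\kappa p$ and $zp-Ap'$ solve $q'=\kappa/p^2-2\kappa q/p^3$ with $q(0)=0$, so they are equal. Using $p\,\partial_ph=-2h-2\kappa/p^3$, we find that the total derivative of $h(u)$ is

$$\kappa\partial_\kappa h=\frac{2\kappa}{p^3}(1-z)-(Ah)'.$$

Integrating gives

$$\psi:=-\kappa\partial_\kappa\log S=\Theta-Ah,\qquad \Theta(u)=\int_0^u\frac{2\kappa}{p^3}(1-z)=2z(u)+2\int_0^u\frac zp.$$

Let $\bar z(u)=\max_{r\le u}z(r)$ and $\bar A(u)=2\int_0^u\bar z$, so that $\bar A\ge A$. Since $\Theta$ is increasing and exceeds $2z$, it exceeds $2\bar z$. Thus

$$\psi(u)>2\bar z(u)-\bar A(u)h(u)\qquad(u>0).\tag{10}$$

**Step 2: averaging over the stopping time.** If $\kappa\ge P^2$, start $X$ at $0$. If $\kappa<P^2$, start it from Lebesgue measure on $(-B,\infty)$. Write $\mathbb E_*$ for the resulting integral, and set

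$$\nu(du)=\mathbb E_*[S(\tau)X_\tau^-;\ \tau\in du],$$

$$N(u)=\mathbb E_*[F(u,X_u);\ \tau>u],\qquad M(u)=\mathbb E_*[X_uF_x(u,X_u);\ \tau>u].$$

The measure $\nu$ is finite, nonzero and carried by $(0,\infty)$. Both $N$ and $M$ are $O(S(u))$, so the integrals below converge absolutely. The Markov property and (9) give

$$\nu((u,\infty))=N(u),\qquad \int_u^\infty(r-u)h(r)\,\nu(dr)=\tfrac12\bigl(N(u)-M(u)\bigr).$$

Since $\bar A(r)=2\int_0^r\bar z'(u)(r-u)\,du$, inequality (10) and Fubini's theorem yield

$$\int\psi\,d\nu>\int_0^\infty\bar z'(u)\,\bigl(N(u)+M(u)\bigr)\,du.\tag{11}$$

We show that the right side is nonnegative in each case.

**Step 3: the case $\kappa\ge P^2$.** Here $p'\ge0$, so

$$g'=-\frac{2\kappa p'}{p^3}(1-z)-\Bigl(1+\frac\kappa{p^2}\Bigr)\frac gp\le-\Bigl(1+\frac\kappa{p^2}\Bigr)\frac gp.$$

Hence $g$ decreases while it is positive, and stays nonpositive once it reaches zero. Therefore $\bar z'=g^+/p$ is nonnegative and nonincreasing.

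Because $X_0=0$, Itô's formula gives

$$0\le\mathbb E_*\bigl[X_{u\wedge\tau}^2\,F(u\wedge\tau,X_{u\wedge\tau})\bigr]=\int_0^u(N+2M).$$

Since $N\ge0$, it follows that $\int_0^u(N+M)\ge0$ for all $u\le\infty$. The function $\bar z'$ is a nonnegative mixture of indicators of intervals $[0,u)$, so the right side of (11) is nonnegative.

**Step 4: the case $\kappa<P^2$.** Here $p$ and $b$ are nonincreasing. We show that $N(u)+M(u)\ge0$ for each $u>0$. Write $b=b(u)$.

By (9), $F=\mathbb E[S(\tau)b(\tau)]\le-bF_x$, so $e^{x/b}F(u,x)$ is nonincreasing on $(-b,\infty)$. Consequently,

$$\int_{-b}^\infty xF(u,x)\,dx\le F(u,0)\int_{-b}^\infty xe^{-x/b}\,dx=0.\tag{12}$$

By time reversal, the density of paths that have not stopped is

$$f(u,x)=\Pr\bigl(x+W_r>-b(u-r)\text{ for all }r\in[0,u]\bigr).$$

It is nondecreasing in $x$. It is nonincreasing in $u$, because the constraint becomes both longer and stricter. By the Markov property it solves $f_u=\frac12f_{xx}$ in the continuation region. Hence $f(u,\cdot)$ is concave on $(-b,\infty)$, and $xf_x(u,x)\le xf_x(u,0)$ there.

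Integrate by parts, noting that the boundary term $f(u,-b+)\,b\,F(u,-b)$ is nonnegative. With (12), this gives

$$N+M=\int_{-b}^\infty f\,(xF)_x\,dx\ge-\int_{-b}^\infty f_x\,xF\,dx\ge-f_x(u,0)\int_{-b}^\infty xF\,dx\ge0.$$

Since $\bar z'\ge0$, the right side of (11) is again nonnegative.

**Step 5: integrating in $\kappa$.** Locally uniformly in $\kappa$, we have $|\partial_\kappa S(u)|\le Ce^{-u/C}$. The payoffs of all stopping times are therefore uniformly Lipschitz in $\kappa$, and so is their supremum. Wherever the supremum is differentiable, its derivative is that of the payoff of an optimal stopping time. Thus

$$\Phi(m,P;\kappa_1)-\Phi(m,P;\kappa_2)=\int_{\kappa_1}^{\kappa_2}\mathbb E_m\bigl[\psi(\tau)S(\tau)X_\tau^-\bigr]\frac{d\kappa}{\kappa},$$

where $\psi$, $S$ and $\tau$ depend on $\kappa$. The integrand vanishes for $m\le-B$ and decays exponentially as $m\to\infty$.

Steps 2–4 show that $\int\psi\,d\nu>0$. If $\kappa_1\ge P^2$, the displayed difference is therefore positive at $m=0$. If $\kappa_2\le P^2$, its integral over $m\in\mathbb R$ is positive. ∎

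### A.3 One belief determines the order of the thresholds

**Lemma 8.** *Consider two stopping problems with the same $\eta$, with $\kappa_1<\kappa_2$, and with $p_1(0)<p_2(0)$. If $\Phi_1(m_1)>\Phi_2(m_1)$ for some $m_1$, then $B_1\ge B_2$.*

*Proof.* We first compare the discount factors. By (4), $p_2>p_1$ at all times. Put $y=1/p$. Eliminating $\kappa$ from the derivative of $h$ gives

$$h'=(3h-\eta y^2)\bigl(y+\tfrac12\eta y^2-\tfrac12h\bigr).$$

At fixed $h$, the derivative of this expression in $y$ is

$$3(h-\eta y^2)+2\eta y(2h-\eta y^2),$$

which is positive on the admissible range $\eta y^2<h$. So $h_2'<h_1'$ whenever $h_2=h_1$. Hence $h_2-h_1$ changes sign at most once, from positive to negative. It follows that, for some $u_c\in[0,\infty]$,

$$S_1\ge S_2\ \text{ on }[0,u_c),\qquad S_1\le S_2\ \text{ on }[u_c,\infty).$$

Let $\Delta=F_1-F_2$. Then $\Delta\le0$ for $u\ge u_c$.

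Start $X$ at $m_1$. Up to the optimal time $\tau_1$ of problem 1, the process $\Delta(u,X_u)$ is a bounded submartingale. It starts positive and tends to zero on $\{\tau_1=\infty\}$. By optional stopping at its first zero, there is positive probability that $\tau_1<\infty$ and $\Delta>0$ throughout $[0,\tau_1]$.

Fix one such continuous path $\omega$, ending at time $u_1$. Necessarily $u_1<u_c$. Below $\omega(u_1)$, the function $F_1(u_1,\cdot)$ has slope $-S_1(u_1)$, whereas $F_2(u_1,\cdot)$ is Lipschitz with constant $S_2(u_1)\le S_1(u_1)$. Hence $\Delta(u_1,x)>0$ for all $x\le\omega(u_1)$.

Now start $X$ at any $m<m_1$. Stop it when it meets $\omega$, at time $u_1$, or at $\tau_2$, whichever comes first. Until then, $\Delta(u,X_u)$ is a bounded supermartingale. It is positive at the first two kinds of endpoint. At the third,

$$F_2=S_2X^-\le S_1X^-\le F_1.$$

Therefore $\Phi_1(m)\ge\Phi_2(m)$.

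Since $\Phi_1(m_1)>m_1^-$, we have $-B_1<m_1$. Taking $m=-B_1$ gives $\Phi_2(-B_1)\le B_1$, which means $B_2\le B_1$. ∎

### A.4 Proof of Theorem 2

Take $\kappa_1<\kappa_2$ and $m_1$ as in Lemma 7. By continuity, some $P'>P$ satisfies $\Phi(m_1,P';\kappa_2)<\Phi(m_1,P;\kappa_1)$. Lemmas 6 and 8 give

$$B(P;\kappa_2,\eta)\le B(P';\kappa_2,\eta)\le B(P;\kappa_1,\eta).\tag{13}$$

Splitting a general interval at $P^2$ shows that $B$ is nonincreasing in $\kappa$. It is also nonincreasing in $\eta$, because $S$ is.

By (6), $B/\sqrt P$ is then nondecreasing in $P$, so $B$ is strictly increasing in $P$. The first inequality in (13) is therefore strict, and $B$ is strictly decreasing in $\kappa$. Since $\kappa=vs$ and $\eta=\rho s$, it is strictly decreasing in $v$ and in $s$. Applying (6) again shows that $B/\sqrt P$ is strictly increasing. ∎

### A.5 Proof of Theorem 1

By Lemma 6 and Theorem 2, $B$ is a continuous increasing bijection of $(0,\infty)$. Set $B^{-1}(0)=0$, and define

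$$G=m+\Phi,\qquad V(m,P)=\int_0^\infty e^{-\rho t}\,G(m,P+vt)\,dt,\qquad L=\tfrac12\partial_{mm}-\partial_P.$$

The function $G$ is positive for $m>-B(P)$ and zero otherwise, and $\rho V-vV_P=G$.

By Lemma 6, $G_m$, $G_P$ and $G_{mm}$ are bounded on $\{P\ge P_0\}$. They are continuous away from the threshold and the line $P=\sqrt\kappa$. The ray $t\mapsto(m,P+vt)$ meets each of these at most once. Dominated convergence shows that $V_m$, $V_P$ and $V_{mm}$ are continuous and bounded on $\{P\ge P_0\}$.

Let $\Pi=\max\{P,B^{-1}(m^-)\}$. Along the ray, $LG=0$ until the variance reaches $\Pi$. After that, $LG$ is given almost everywhere by (7). Integrating gives

$$LV=e^{-\rho(\Pi-P)/v}\,s\,\Phi(m,\Pi)/\Pi^2.$$

Define the continuous function

$$D=m+\frac{P^2}{s}LV=m+e^{-\rho(\Pi-P)/v}\,\frac{P^2}{\Pi^2}\,\Phi(m,\Pi).$$

If $m\ge-B(P)$, then $\Pi=P$ and $D=G$. If $m<-B(P)$, then $\Pi>P$ and $\Phi(m,\Pi)=-m$, so $D<0$. Thus $D$ has the sign of $m+B(P)$, and

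$$\rho V-vV_P=D^+.\tag{14}$$

The generator of (1) is $v\partial_P+a(P^2/s)L$. Under every policy,

$$\min(P,\sqrt\kappa)\le P_t\le P+vt,\qquad \mathbb E\,m_t^2\le m^2+P+vt.\tag{15}$$

Itô's formula and (14) therefore give

$$V(m,P)-J(a)=\mathbb E\int_0^\infty e^{-\rho t}(D^+-a_tD)\,dt\ge0.$$

It remains to show that $V=\sup J$. At each multiple of $\delta$, choose $a=\mathbf 1\{D>0\}$ and hold it for time $\delta$. Then $D^+-a_tD$ is at most the absolute change in $D$ since the last decision. By continuity, this tends to zero in probability as $\delta\to0$. The bound $|D|\le|m|+B(P)$, together with (5) and (15), supplies uniform integrability and domination in $t$. So the payoffs of these policies tend to $V$, which proves (3). ∎

## Appendix B. Proof of the closed-form bounds

By (6), we may take $P=1$, so that $h(0)=1/R$. It suffices to show that

$$c\sqrt{\min(R,1)}\le B\le C\sqrt R,$$

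and that $B/\sqrt{2\log R}\to1$ uniformly as $R\to\infty$.

**Lower bounds.** Since $p'\ge-1$, we have $h(u)\le(1-u)^{-3}/R$ for $u<1$. Starting from $-B$, stopping at a fixed time $u$ cannot beat stopping at once. Hence $B\ge S(u)\bigl(B+\mathbb E(W_u-B)^+\bigr)$, which gives

$$\frac{\mathbb E(W_u-B)^+}{B}\le\exp\Bigl(\frac{u}{(1-u)^3R}\Bigr)-1.$$

The left side is a decreasing function of $B/\sqrt u$ that diverges at zero. For $u=\min(R,1)/2$, the right side is at most $e^4-1$, so $B\ge c\sqrt{\min(R,1)}$.

For fixed $u<1$ and $R\to\infty$, the right side is $O(1/R)$. The Gaussian tail then forces $B^2\ge(2u-o(1))\log R$. Letting $u\uparrow1$ gives the asymptotic lower bound.

**Upper bound for all $R$.** We have $(p^3)'\le3\kappa\le3/(2R)$ and $h\ge h(0)/\max(1,p^3)$. With $u_0=2R/3$, these give

$$S(u)\le(1+u/u_0)^{-2/3}.$$

Following [19], put

$$H(u,y)=\int_0^\infty\theta^{-2/3}e^{\theta y-\theta^2u/2}\,d\theta=u^{-1/6}H(1,y/\sqrt u).$$

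Let $y/H(1,y)$ attain its maximum $k$ at $\alpha>0$. Then $u^{-2/3}y^+\le kH(u,y)$, with equality at $y=\alpha\sqrt u$. The process $H(u_0+u,-X_u)$ is a positive martingale, so optional stopping gives $\Phi(-\alpha\sqrt{u_0},1)\le\alpha\sqrt{u_0}$. Therefore $B\le\alpha\sqrt{2R/3}$.

**Upper bound for large $R$.** If $R>1/2$, then $\kappa<1$, so $p$ decreases and $h\ge1/R$. Let $\xi$ be independent of $X$, with $\Pr(\xi>u)=S(u)$. Since $(\log|p'|)'=-2\kappa/p^3\ge-h$, we have $S\le p'/p'(0)$. Hence

$$\mathbb E\xi=\int_0^\infty S\le\frac{1-\sqrt\kappa}{1-\kappa}\le1.$$

Take $0<y<B$ and write $X=-y+W$. Let $\tau$ be optimal, and let $\mathcal E=\{\xi\le\tau\}$. Continuing is strictly better than stopping, so $\mathbb E[S(\tau)(y-W_\tau)]>y$. Because $\mathbb EW_{\tau\wedge\xi}=0$, this says

$$y<\mathbb E[W_\xi\mid\mathcal E].$$

For $\ell>0$, put $Y_u=\ell W_u-\ell^2u/2$ and $\varphi(x)=e^x-1-x\ge0$. Optional stopping gives

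$$\mathbb E[\varphi(Y_\xi);\mathcal E]\le\mathbb E\,\varphi(Y_{\tau\wedge\xi})\le\tfrac12\ell^2\,\mathbb E(\tau\wedge\xi)\le\tfrac12\ell^2R\,\Pr(\mathcal E),$$

where the last step uses $\Pr(\mathcal E)=\mathbb E\int_0^\tau hS$ and $h\ge1/R$. By Jensen's inequality and $\varphi(x)\ge e^x/2-1$,

$$\mathbb E[Y_\xi\mid\mathcal E]\le\log(2+\ell^2R).$$

Also $\mathbb E[\xi\mid\mathcal E]\le\mathbb E\xi\le1$, since conditioning on $\mathcal E$ weights the law of $\xi$ by the nonincreasing function $\Pr(\tau\ge u)$. Letting $y\uparrow B$ gives

$$B\le\frac\ell2+\frac{\log(2+\ell^2R)}{\ell}.$$

The choice $\ell=\sqrt{2\log R}$ gives the asymptotic upper bound and completes the proof of Theorem 4. ∎

## Appendix C. Proof of the discrete-time result

First let the competitor be safe, with $\lambda=0$. The Kalman recursion is

$$m_{n+1}=m_n+\sqrt{a_nq_n}\,Z_{n+1},\qquad P_{n+1}=P_n+v\delta-a_nq_n,\qquad q_n=\frac{(P_n+v\delta)^2}{P_n+v\delta+s/\delta},$$

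where $Z_{n+1}$ is standard normal and independent of the past. For small $\delta$, uniformly over policies, $P_n$ is bounded away from zero, $P_n\le P+vn\delta$, and $\mathbb Em_n^2\le m^2+P+vn\delta$.

The derivatives $V_m,V_P,V_{mm}$ are bounded and continuous on this range. Taylor's formula and (14) give

$$\delta a_nm_n+\gamma\,\mathbb E_nV(m_{n+1},P_{n+1})-V(m_n,P_n)=-\delta(D^+-a_nD)+\delta e_n.$$

Here $|e_n|\le C(1+|m_n|+P_n^2)$, and $e_n\to0$ as $\delta\to0$, uniformly on compact sets of beliefs. Multiply by $\gamma^n$, sum, and use the moment bounds. Uniformly over policies,

$$\delta\,\mathbb E\sum_n\gamma^na_nm_n=V(m,P)-\delta\,\mathbb E\sum_n\gamma^n\,|D|\,\mathbf 1\bigl\{a_n\ne\mathbf 1\{D>0\}\bigr\}+o(1),\tag{16}$$

with $D$ evaluated at $(m_n,P_n)$.

The threshold rule makes the subtracted term zero. That term must therefore tend to zero for optimal policies. On each compact set of beliefs, $|D|$ is bounded away from zero where $|m+B(P)|\ge\varepsilon$. By the moment bounds, the discounted fraction of time spent outside a large compact set is uniformly small. Since $1-\gamma\sim\rho\delta$, this proves Proposition 5 for a safe competitor.

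With restless competitors, (16) still holds because the arms are independent. Each competitor's posterior mean stays within $o(1)\sqrt{1+n\delta}$ of its prior mean in $L^2$. So $\delta$ times the total payoff of any policy is at most the left side of (16) plus $o(1)$. The threshold rule earns $V-o(1)$ on this scale if it otherwise pulls the competitor with prior mean zero. The same conclusion follows. ∎
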